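# THE DAVIDSON METHOD WITH INDEFINITE PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Crouzeix, Philippe, and Sadkane for the restarted Davidson method requires preconditioners that are uniformly positive definite and bounded on the orthogonal complement of the search space. We allow a symmetric preconditioner to have, on that complement, $\nu$ eigenvalues that are negative or arbitrarily large, as long as they stay away from zero. In exact arithmetic, the limit of a Ritz value is then still an eigenvalue, provided that infinitely many cycles devote $\nu+1$ consecutive steps to this Ritz value, without exact breakdown and with a preconditioner that is constant or slowly varying during these steps. The span of the $\nu+1$ corresponding Ritz vectors contains a unit vector whose residual tends to zero. The case $\nu=0$ is the earlier theorem, and for every $\nu\ge1$ an example shows that $\nu$ steps are not enough. The result is applied to Davidson's original correction and to a projected correction.

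**Key words.** Davidson method, indefinite preconditioner, restarting, global convergence, Ritz values, breakdown

**AMS subject classification.** 65F15

## 1. Introduction.

The Davidson method [6] approximates extreme eigenpairs of a symmetric matrix $A$ by repeatedly adding to a search space the vector $Cr$, where $r$ is the residual of a Ritz pair $(\theta,x)$ and $C$ is a preconditioner. Davidson took $C=(\theta I-D)^{-1}$, with $D$ the diagonal of $A$. Morgan and Scott [8] replaced $D$ by a general approximation $M$ of $A$. Since the process has to be restarted, its convergence is not automatic.

Crouzeix, Philippe, and Sadkane [5, Thm. 2.1] proved that the Ritz values converge to eigenvalues if the spectrum of $C$ on the orthogonal complement of the search space stays in a fixed interval $[K_1,K_2]\subset(0,\infty)$. This assumption is restrictive, because $\theta I-M$ has one negative eigenvalue for each eigenvalue of $M$ above $\theta$, and it may be nearly singular. For eigenpairs other than the first, convergence is therefore obtained in [5, §3.2.2] only after the entries of the diagonal preconditioner have been replaced by truncated absolute values.

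Aishima [1], [2] developed this theory for the restarted Lanczos method and for shift-and-invert expansions, including the Jacobi–Davidson and rational Krylov methods. Rates of convergence are known under assumptions on the quality of the preconditioner; see, for instance, [9], [11]. The closest result for general indefinite preconditioners that we know is that of Cai, Bai, Pask, and Sukumar [4, Thm. 3.1]. There the preconditioner must still be positive definite, with bounded condition number, on the complement of the eigenvectors already computed.

In this paper we show that definiteness can be traded for the length of a cycle. We assume that the algorithm does not break down exactly, that is, that a nonzero residual always yields a new direction.

- If the preconditioner is uniformly invertible on the complement of the restart space, has there at most $\nu$ eigenvalues outside $[K_1,K_2]$, and varies slowly within a cycle, then $\nu+1$ steps on one Ritz pair per cycle ensure convergence to an eigenvalue.
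- The number $\nu+1$ cannot be lowered.
- For a projected correction built from an arbitrary symmetric $M$, the assumptions on the preconditioner hold whenever the correction is defined. Here $\nu$ is the number of eigenvalues of $M$ that are not below the initial Ritz value.

As in [5], we do not assert that the limit is the wanted eigenvalue. For $\nu\ge1$ the general conclusion on eigenvectors concerns a combination of consecutive Ritz vectors.

Two known ideas lie behind the proof. One is the resemblance between the Davidson spaces and those of the conjugate gradient method; see [15]. The other is that further steps can overcome a near breakdown, as in look-ahead and composite step methods [13], [3]. We show that the Davidson iteration performs such a look-ahead by itself.

The general theorem is proved in §2 and applied to the Davidson method in §3. Section 4 shows that the number of steps is optimal.

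**Notations and general assumptions.** $A$ is real symmetric of order $n$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Eigenvalues are counted with multiplicity, norms are Euclidean, and arithmetic is exact. The Courant–Fischer and interlacing theorems [12] are used freely. If $P$ is the orthogonal projector onto a subspace, the *compression* of a matrix $C$ to this subspace is the restriction of $PC$ to it. Subspaces converge when their orthogonal projectors do, so every sequence of subspaces has a convergent subsequence.

$\{\mathcal V_k\}$ is a sequence of subspaces of dimension at least $l$. The $l$ largest Ritz values of $A$ over $\mathcal V_k$ are $\lambda_{k,1}\ge\dots\ge\lambda_{k,l}$, with orthonormal Ritz vectors $x_{k,1},\dots,x_{k,l}$. We always assume that
$$x_{k,i}\in\mathcal V_{k+1},\qquad i=1,\dots,l. \tag{1}$$
Hence $\lambda_{k,i}$ is nondecreasing in $k$ and has a limit $\mu_i\le\lambda_i$.

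A *run* of length $s$ for the index $i$, issued from $\mathcal V_k$, consists of $s$ Davidson steps
$$\mathcal Z_0=\mathcal V_k,\qquad r_j=(\theta_jI-A)x_j,\qquad \mathcal Z_{j+1}=\mathcal Z_j+\mathrm{Span}(C_jr_j),\qquad 0\le j<s .$$
Here $C_j$ is symmetric, $(\theta_j,x_j)$ is an $i$th largest Ritz pair over $\mathcal Z_j$ with $\|x_j\|=1$, and $x_0=x_{k,i}$. The run *breaks down* if $r_j\ne0$ and $C_jr_j\in\mathcal Z_j$ for some $j$. We denote by $P_k$ the orthogonal projector onto $\mathcal V_k^\perp$ and by $G_k$ the compression of $C_0$ to $\mathcal V_k^\perp$. We set
$$w_j=P_kC_jr_j,\qquad \delta_j=\theta_j-\theta_{j-1}\ge0 .$$
The dependence on $k$ of the quantities indexed by $j$ is not displayed.

## 2. Proof of convergence.

**THEOREM 2.1.** *Let $i\le l$, $\nu\ge0$, $s\ge\nu+1$, and $0<K_1\le K_2$. Assume that for every $k$ in an infinite set $\mathcal K$ there is a run of length $s$ for the index $i$, issued from $\mathcal V_k$, such that*

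(i) *all eigenvalues of $G_k$ have modulus at least $K_1$, and at most $\nu$ of them lie outside $[K_1,K_2]$;*

(ii) *the run does not break down, and $\mathcal Z_s\subset\mathcal V_{k'}$ for some $k'>k$ (when $s=1$, this inclusion may be replaced by $w_0\in\mathcal V_{k+1}$);*

(iii) *$\|C_j-C_{j-1}\|\le\varepsilon_k\,\delta_j^{1/2}$ for $1\le j<s$, where $\varepsilon_k\to0$.*

*Then $\mu_i$ is an eigenvalue of $A$. Moreover, there are unit vectors $z_k\in\mathrm{Span}(x_0,\dots,x_{s-1})$, $k\in\mathcal K$, such that $(A-\mu_iI)z_k\to0$. Their accumulation points are therefore eigenvectors for $\mu_i$.*

When $\nu=0$ and $s=1$, condition (iii) is void, (i) excludes breakdown, and $z_k=\pm x_{k,i}$. This is Theorem 2.1 of [5] for symmetric preconditioners.

No relation is required between the preconditioners of different runs. Within a run, (ii) gives $\lambda_{k,i}\le\theta_j\le\mu_i$. Thus (iii) holds if $C_j=C_0$ for all $j$. It also holds, for large $k$, if $C_j=C(\theta_j)$ where $C(\cdot)$ is Lipschitz continuous near $\mu_i$.

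The proof relies on two lemmas. For $a=(a_0,\dots,a_{s-1})\in\mathbf R^s$ we write
$$x(a)=\sum_j a_jx_j,\qquad r(a)=\sum_j a_jr_j,\qquad w(a)=\sum_j a_jw_j .$$
Note that $r(a)\in\mathcal V_k^\perp$. When a run makes little progress, the vectors $x_j$ may be almost parallel. It is therefore essential that the next bounds involve $\|x(a)\|$ rather than $\|a\|$.

**LEMMA 2.2.** *There is a constant $c$, depending only on $s$ and $\|A\|$, with the following property. If a run satisfies $\|C_j-C_{j-1}\|\le\varepsilon\delta_j^{1/2}$ for $1\le j<s$, and if $\Delta=\theta_{s-1}-\theta_0$, then for all $a$*
$$\|r(a)-(\theta_0I-A)x(a)\|\le c\,\Delta^{1/2}\|x(a)\|,\qquad \|w(a)-G_kr(a)\|\le c\,\varepsilon\|x(a)\|. \tag{2}$$

*Proof.* Let $u=x(a)$ and $u_j=\sum_{h<j}a_hx_h$. For $g\le h$ we have $x_g\in\mathcal Z_h$ and $r_h\perp\mathcal Z_h$, so that $x_g^tAx_h=\theta_hx_g^tx_h$. Since $\theta_{s-1}-\theta_{\max(g,h)}$ is the sum of the $\delta_j$ with $\max(g,h)<j<s$, we obtain
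$$\sum_{j=1}^{s-1}\delta_j\|u_j\|^2=\sum_{g,h}a_ga_h\,(\theta_{s-1}-\theta_{\max(g,h)})\,x_g^tx_h=u^t(\theta_{s-1}I-A)u\le2\|A\|\,\|u\|^2. \tag{3}$$

Let $F_0,\dots,F_{s-1}$ be matrices such that $\|F_j-F_{j-1}\|\le\eta\,\delta_j^{1/2}$. Summation by parts gives
$$\sum_ja_jF_jx_j-F_0u=\sum_{j=1}^{s-1}(F_j-F_{j-1})(u-u_j).$$
By the Cauchy–Schwarz inequality, (3), and $\Delta\le2\|A\|$, the norm of this vector is at most
$$\eta\sum_{j=1}^{s-1}\delta_j^{1/2}(\|u\|+\|u_j\|)\le2\eta\,(2s\|A\|)^{1/2}\|u\| .$$

The first bound in (2) follows with $F_j=\theta_jI-A$ and $\eta=\Delta^{1/2}$. For the second, take $F_j=P_k(C_j-C_0)(\theta_jI-A)$. Then $F_0=0$, $\sum_ja_jF_jx_j=w(a)-G_kr(a)$, and
$$F_j-F_{j-1}=P_k(C_j-C_{j-1})(\theta_jI-A)+\delta_jP_k(C_{j-1}-C_0).$$
Since $\|C_{j-1}-C_0\|\le\varepsilon(s\Delta)^{1/2}$, we may take $\eta=2\|A\|(1+s^{1/2})\,\varepsilon$. □

We now pass to the limit, without using (i). Consider infinitely many runs that satisfy (ii) and (iii) and have no zero residual. In each of them $w_0,\dots,w_{s-1}$ are linearly independent. Hence, for $0\le j\le s$, the spaces
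$$\mathcal W_{k,j}=\mathrm{Span}\{w_h:h<j\}\subset\mathbf R^n,\qquad \Gamma_{k,j}=\mathrm{Span}\{(x_h,w_h):h<j\}\subset\mathbf R^{2n}$$
have dimension $j$, and $\mathcal Z_j$ is the orthogonal sum of $\mathcal V_k$ and $\mathcal W_{k,j}$.

Let $\mathcal Y_k=\mathcal Z_s$ if $s\ge2$, and $\mathcal Y_k=\mathrm{Span}(x_{k,1},\dots,x_{k,i},w_0)$ if $s=1$. This space contains $x_{k,1},\dots,x_{k,i}$ and all the $x_j$ and $w_j$. By (ii) and (1) it lies in some $\mathcal V_{k'}$, so its $h$th Ritz value is at most $\mu_h$ for $h\le i$.

After extraction of a subsequence, we may assume that
$$\mathcal V_k\to\mathcal V,\quad \mathcal Y_k\to\mathcal Y,\quad \mathcal W_{k,j}\to\mathcal W_j,\quad \Gamma_{k,j}\to\Gamma_j,\quad x_{k,h}\to\xi_h\ \ (h\le i). \tag{4}$$
The spaces $\Gamma_j$ are nested, and $\dim\Gamma_j=\dim\mathcal W_j=j$. Put $T=\mu_iI-A$. Every $(u,w)\in\Gamma_j$ is a limit of pairs $(x(a^k),w(a^k))\in\Gamma_{k,j}$. Since $\theta_0\to\mu_i$, $\Delta\to0$, and $\varepsilon_k\to0$, Lemma 2.2 yields, for any such pairs,
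$$r(a^k)\to Tu,\qquad G_kr(a^k)\to w. \tag{5}$$
No bound on $G_k$ is needed here. For $j\ge1$ and $(u,w)\in\Gamma_j$ we deduce
$$u\in\mathcal V+\mathcal W_{j-1},\qquad w\in\mathcal W_j,\qquad u,w\in\mathcal Y,\qquad Tu\perp\mathcal V. \tag{6}$$
The symmetry of $G_k$ and (5) give
$$w^tTu'=(w')^tTu\qquad\text{for all }(u,w),\,(u',w')\in\Gamma_s. \tag{7}$$
We call $\Gamma_j$ *degenerate* if it contains a pair $(u,0)$ with $u\ne0$.

**LEMMA 2.3.** *Let $1\le j\le s$. If $\Gamma_{j-1}$ is not degenerate, then $Tu\perp\mathcal Y$ for every $(u,w)\in\Gamma_j$.*

*Proof.* We first prove the implication
$$u\in\mathcal Y,\quad Tu\perp\mathcal V,\quad u^tTu=0\qquad\Longrightarrow\qquad Tu\perp\mathcal Y. \tag{8}$$
Let $p<i$ be the number of limits $\mu_h$ larger than $\mu_i$, and let $\mathcal X=\mathrm{Span}(\xi_1,\dots,\xi_p)\subset\mathcal V\cap\mathcal Y$. The form $y^tTy$ is negative definite on $\mathcal X$. Hence
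$$\mathcal Y=\mathcal X\oplus\mathcal Y',\qquad\text{where }\ \mathcal Y'=\{y\in\mathcal Y:Ty\perp\mathcal X\}.$$
The $(p+1)$st Ritz value over $\mathcal Y$ is at most $\mu_{p+1}=\mu_i$. So the form is not negative definite on any subspace of $\mathcal Y$ of dimension $p+1$, and it must be positive semidefinite on $\mathcal Y'$. A vector $u$ as in (8) belongs to $\mathcal Y'$, and the Cauchy–Schwarz inequality for this form gives $Tu\perp\mathcal Y'$. Since also $Tu\perp\mathcal X$, (8) follows.

We now argue by induction on $j$. Let $(u,w)\in\Gamma_j$. By (6), $u=v+w'$ with $v\in\mathcal V$ and $w'\in\mathcal W_{j-1}$. The projection of $\Gamma_{j-1}$ into $\mathcal W_{j-1}$ is injective by assumption, hence onto. Thus $(u',w')\in\Gamma_{j-1}$ for some $u'$. We have $Tu'\perp\mathcal Y$, by the induction hypothesis if $j>1$ and because $u'=0$ if $j=1$. From (6) and (7),
$$u^tTu=(w')^tTu=w^tTu'=0 ,$$
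and (8) completes the proof. □

*Proof of Theorem 2.1.* Let $\sigma_k$ be the minimum of $\|Tz\|$ over the unit vectors of $\mathrm{Span}(x_0,\dots,x_{s-1})$. It suffices to prove that $\sigma_k\to0$, since $T$ is then singular.

Suppose that $\sigma_k\ge\sigma>0$ for infinitely many $k\in\mathcal K$. Since $\|Tx_j\|\le\|r_j\|+\mu_i-\lambda_{k,i}$, these runs have no zero residual when $k$ is large, and we may arrange (4). The definition of $\sigma_k$, condition (i), and (5) give
$$\|Tu\|\ge\sigma\|u\|,\qquad \|w\|\ge K_1\|Tu\|\qquad\text{for }(u,w)\in\Gamma_s. \tag{9}$$
Hence no $\Gamma_j$ is degenerate. By Lemma 2.3 and (6),
$$w^tTu=0\qquad\text{for }(u,w)\in\Gamma_s. \tag{10}$$

Because $s>\nu$, there is $a^k\ne0$ such that $r(a^k)$ is orthogonal to all eigenvectors of $G_k$ whose eigenvalues lie outside $[K_1,K_2]$. Then
$$K_1\|r(a^k)\|^2\le r(a^k)^tG_kr(a^k),\qquad \|G_kr(a^k)\|\le K_2\|r(a^k)\| .$$
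Since $w(a^k)\neq0$, we may scale $a^k$ so that $(x(a^k),w(a^k))$ is a unit vector. Along a subsequence it tends to a unit vector $(u,w)\in\Gamma_s$, and (5) gives
$$K_1\|Tu\|^2\le w^tTu,\qquad \|w\|\le K_2\|Tu\| .$$
From (10) we obtain $Tu=0$ and $w=0$, and then (9) gives $u=0$. This is a contradiction. □

The count in (i) may be replaced by a count on the spectrum of $A$. Let $q$ be the number of eigenvalues of $A$ larger than $\mu_i$, and let $p$ again be the number of limits $\mu_h$ larger than $\mu_i$. Thus $q-p$ eigenvalues above $\mu_i$ have been missed.

**PROPOSITION 2.4.** (a) *The conclusions of Theorem 2.1 hold if* (ii) *and* (iii) *are satisfied, all eigenvalues of $G_k$ have modulus in $[K_1,K_2]$, and $s>q-p$. The signs of these eigenvalues may be arbitrary.*

(b) *If $q=p$, all accumulation points of $\{x_{k,i}\}$ are eigenvectors for $\mu_i$.*

*Proof.* (a) We argue by contradiction as above and reach (9). Now (5) also gives $\|w\|\le K_2\|Tu\|$ on $\Gamma_s$. Therefore the first components of the pairs of $\Gamma_s$ form a space $\mathcal U$ of dimension $s$. By Lemma 2.3, $T\mathcal U\perp\mathcal X+\mathcal U$. Since the form $y^tTy$ is negative definite on $\mathcal X$, this sum is direct, and its dimension is $p+s>q$.

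It therefore contains a vector $y=x+u\ne0$, with $x\in\mathcal X$ and $u\in\mathcal U$, that is orthogonal to the eigenvectors of $A$ with eigenvalues above $\mu_i$. Then $0\le y^tTy=x^tTx\le0$. Thus $x=0$. Moreover $Ty=0$, because $y$ lies in an invariant subspace on which $T$ is positive semidefinite. This contradicts (9).

(b) Extract a subsequence such that $\mathcal V_k\to\mathcal V$ and $x_{k,h}\to\xi_h$ for $h\le i$, with $\xi_i$ the given accumulation point. Since $\lambda_{p+1}\le\mu_i$, the proof of (8) is valid with $\mathcal Y=\mathbf R^n$. We apply it to $u=\xi_i$. □

For instance, if $\lambda_{k,1}>\lambda_2$ for some $k$, then runs of length two that satisfy the other conditions of (a) give $\mu_1=\lambda_1$, whatever the inertia of the preconditioners.

*Remark.* For $s\ge2$ and $q>p$, the vectors $z_k$ cannot always be replaced by $x_{k,i}$. Take
$$A=\mathrm{diag}(1,0,-1),\qquad x=\frac{e_1+e_3}{\sqrt2},\qquad f=\frac{e_1-e_3}{\sqrt2},\qquad C_0=C_1=fe_2^t+e_2f^t ,$$
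so that $\nu=1$. The run issued from $\mathrm{Span}(x)$ gives $\mathcal Z_1=\mathrm{Span}(x,e_2)$, on which the Rayleigh matrix is zero. One may choose $x_1=e_2$ and then restart from the Ritz vector $x$, indefinitely. The limit $0$ is an eigenvalue and $z_k=e_2$, but $x$ is not an eigenvector. In general, a vector with vanishing residual is obtained by minimizing $\|(A-\theta_{s-1}I)z\|$ over the unit vectors of $\mathcal Z_{s-1}$, which is Jia's refined extraction [7].

## 3. The generalized Davidson method.

**3.1. Algorithm.** We consider the restarted method in which each cycle of $s$ steps is devoted to one of the $l$ Ritz pairs. Every index is supposed to be selected infinitely often.

> Choose a subspace $\mathcal V_1$ of dimension at least $l$;
>
> **for** $k=1,3,5,\dots$ **do**
>
> 1. Select $i\in\{1,\dots,l\}$ and set $\mathcal Z_0:=\mathcal V_k$;
> 2. For $j=0,\dots,s-1$, compute the $i$th Ritz pair over $\mathcal Z_j$ and its residual $r_j$, and set $\mathcal Z_{j+1}:=\mathcal Z_j+\mathrm{Span}(C_jr_j)$;
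> 3. Set $\mathcal V_{k+1}:=\mathcal Z_s$;
> 4. Restart with any subspace $\mathcal V_{k+2}\subset\mathcal V_{k+1}$ that contains $x_{k+1,1},\dots,x_{k+1,l}$;
>
> **end for**

Condition (1) holds, and (ii) reduces to the absence of breakdown. Step 4 allows thick restarting and the retention of earlier directions [15]. With $l=1$ and a restart from the single Ritz vector, this is the classical algorithm with a basis of at most $s+1$ vectors.

*Remark.* Theorem 2.1 also allows $l$ runs to be carried out side by side from the same $\mathcal V_k$ and merged afterwards. For $\nu\ge1$ it does not cover the block algorithm of [5, §3.1], which merges $l$ corrections at every step.

**3.2. Convergence.** We begin with the classical algorithm. There the lower bound in (i), which depends on the iterates, can be replaced by a condition on the limit value alone, and the conclusion holds for the Ritz vectors themselves.

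**3.2.1. Classical algorithm ($l=1$).** In this subsection $\mathcal V_k=\mathrm{Span}(x_{k,1})$ for odd $k$, and $C_j=C(\theta_j)$ for a symmetric matrix function $C(\cdot)$. We assume that every $C(\theta_j)$ is defined and that no run breaks down. We also assume that no residual vanishes, since an exact eigenpair has otherwise been found. We write $\mu=\mu_1$.

**THEOREM 3.1.** *Let $C(\cdot)$ be Lipschitz continuous near $\mu$, and let $C(\mu)$ be nonsingular with fewer than $s$ negative eigenvalues. Assume that $C(\mu)(\mu I-A)$ has no multiple eigenvalue, or that $C(\mu)^{-1}-(\mu I-A)$ is definite. Then $\mu$ is an eigenvalue of $A$, and all accumulation points of $\{x_{k,1}\}$ are eigenvectors for $\mu$.*

*Proof.* Let $\xi$ be an accumulation point. Since $x_{k+2,1}=\pm x_{k+1,1}$ for odd $k$, it suffices to consider odd $k$. We arrange (4) with $\mathcal V=\mathrm{Span}(\xi)$. Let $P=I-\xi\xi^t$, $C=C(\mu)$, and $B=CT$. By (5),
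$$\Gamma_j=\{(u,PBu):u\in\mathcal U_j\}$$
for a space $\mathcal U_j$ of dimension $j$. Comparing dimensions in (6), we get $\mathcal U_j=\mathcal V+\mathcal W_{j-1}$ for $j\ge1$.

Suppose that $\Gamma_s$ is not degenerate. Then $T\mathcal U_s$ has dimension $s$. By (6) and Lemma 2.3,
$$(Tu)^tC(Tu)=(Tu)^tPBu=0\qquad\text{for all }u\in\mathcal U_s .$$
This is impossible, because $C$ is positive definite on a subspace of codimension less than $s$.

Hence there is a smallest $j\le s$ for which $\Gamma_j$ is degenerate. The space $PB\,\mathcal U_j$ has dimension at most $j-1$ and contains $PB\,\mathcal U_{j-1}=\mathcal W_{j-1}$, so it equals $\mathcal W_{j-1}$. Together with Lemma 2.3, this gives
$$\xi\in\mathcal U_j,\qquad B\,\mathcal U_j\subset\mathcal V+\mathcal W_{j-1}=\mathcal U_j,\qquad T\mathcal U_j\perp\mathcal U_j. \tag{11}$$

We claim that the complexification of $\mathcal U_j$ is spanned by vectors $z$ such that $Bz=\zeta z$ and $z^tC^{-1}z\neq0$, where the transpose is taken without conjugation.

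- If $B$ has no multiple eigenvalue, it is diagonalizable. The row $z^tC^{-1}$ is a left eigenvector for the simple eigenvalue $\zeta$, so its product with $z$ is nonzero.
- If $E=C^{-1}-T$ is definite, then $EB=E-ECE$ is symmetric, so $B$ is diagonalizable over $\mathbf R$. For a real eigenvector, $(1-\zeta)z^tC^{-1}z=z^tEz\ne0$.

For each such $z$, (11) gives $0=z^tTz=\zeta\,z^tC^{-1}z$. Hence $\zeta=0$ and $Tz=0$. Thus $T$ vanishes on $\mathcal U_j$, and $T\xi=0$. □

Further eigenpairs are often computed by locking, that is, by orthogonalizing residuals and corrections against the vectors already accepted. Let the orthonormal columns of $Q$ span the orthogonal complement of these vectors, with $Q=I$ for the first eigenpair. With a symmetric approximation $M$ of $A$, the process is the classical algorithm for $Q^tAQ$ with
$$C(\theta)=Q^t(\theta I-M)^{-1}Q .$$

**COROLLARY 3.2.** *Assume that $Q^t(A-M)Q$ has no multiple eigenvalue. There is a finite set $\Sigma$, depending only on $A$, $M$, and $Q$, with the following property. If fewer than $s$ eigenvalues of $M$ exceed the initial Rayleigh quotient, then either $\mu\in\Sigma$ or the conclusions of Theorem 3.1 hold for $Q^tAQ$.*

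*Proof.* Let $B(\theta)=C(\theta)(\theta I-Q^tAQ)$. Let $\Sigma$ consist of the eigenvalues of $M$, the real zeros of $\det C(\theta)$, and the real zeros of the discriminant of the characteristic polynomial of $B(\theta)$. These two functions of $\theta$ are rational. As $\theta\to\infty$,
$$\theta\,C(\theta)\to I,\qquad \theta\,(I-B(\theta))\to Q^t(A-M)Q ,$$
so neither function vanishes identically, and $\Sigma$ is finite. If $\mu\notin\Sigma$, interlacing shows that $C(\mu)$ has fewer than $s$ negative eigenvalues, and Theorem 3.1 applies. □

For $Q=I$ and $M=D$, the assumption on $A-M$ holds for almost every $A$. Indeed, the relevant discriminant is a polynomial in the entries, and it is nonzero at unreduced tridiagonal matrices. If instead $Q=I$ and $A-M$ is definite, the second case of Theorem 3.1 shows that the spectrum of $M$ can serve as $\Sigma$.

**3.2.2. Several eigenpairs ($l\ge1$).** We return to the general algorithm of §3.1. Let $M$ be any symmetric matrix, and let
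$$\nu=\text{the number of eigenvalues of }M\text{ in }[\lambda_{1,l},\infty). \tag{12}$$
We first consider the projected correction of Olsen, Jørgensen, and Simons [10] and of Sleijpen and van der Vorst [14], with the projector and the shift held fixed during a cycle. The new direction $w_j=C_jr_j$ is defined by
$$P_k(\theta_0I-M)w_j=r_j,\qquad w_j\perp\mathcal V_k. \tag{13}$$

**COROLLARY 3.3.** *Let $s\ge\nu+1$, with $\nu$ given by* (12). *If the systems* (13) *are nonsingular and no run breaks down, then the conclusions of Theorem 2.1 hold for $i=1,\dots,l$.*

*Proof.* Let $S_k$ be the compression of $\theta_0I-M$ to $\mathcal V_k^\perp$. Throughout the run, $C_j$ is $S_k^{-1}$ extended by zero on $\mathcal V_k$. Thus (iii) holds and $G_k=S_k^{-1}$. The eigenvalues of $G_k$ have modulus at least $K_1=(1+\|A\|+\|M\|)^{-1}$.

Choose $\gamma\in(0,1]$ so that $M$ has no eigenvalue in $(\lambda_{1,l}-\gamma,\lambda_{1,l})$. Since $\theta_0\ge\lambda_{1,l}$, the matrix $\theta_0I-M$ has at most $\nu$ eigenvalues below $\gamma$. By interlacing, the same is true of $S_k$. Hence (i) holds with $K_2=1/\gamma$. □

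The systems (13) may be indefinite and arbitrarily ill conditioned, and nothing is assumed about $A-M$.

As an illustration, take $M=D$, with diagonal entries $d_1\ge\dots\ge d_n$, and let $\mathcal V_1$ be spanned by the corresponding first $l$ coordinate vectors. Then $\lambda_{1,l}\ge d_l-\|A-D\|$, so $\nu$ is at most the number of diagonal entries that are at least $d_l-\|A-D\|$. In particular, $s=l+1$ suffices when $d_l-d_{l+1}>\|A-D\|$.

For the unprojected correction we obtain a list of the ways in which convergence can fail.

**COROLLARY 3.4.** *Let $s\ge\nu+1$, with $\nu$ given by* (12). *Assume that the matrices $C_j=(\theta_jI-M)^{-1}$ exist and that no run breaks down. If $\mu_i$ is not an eigenvalue of $A$, then at least one of the following holds:*

(a) *$\mu_i$ is an eigenvalue of $M$;*

(b) *the distance from $\mu_i$ to the Ritz values of $M$ over $\mathcal V_k$ tends to zero along the cycles devoted to $i$.*

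*Proof.* Suppose that (a) and (b) are both false. Since (a) fails, $G_k$ is bounded for large $k$ and (iii) holds. By interlacing, $G_k$ has at most $\nu$ negative eigenvalues. Partition $N=\theta_0I-M$ according to $\mathcal V_k\oplus\mathcal V_k^\perp$. Since (b) fails, $N_{11}^{-1}$ exists and is bounded along an infinite set of cycles devoted to $i$. The same is then true of
$$G_k^{-1}=N_{22}-N_{21}N_{11}^{-1}N_{12}.$$
Thus (i) holds along this set, and $\mu_i$ is an eigenvalue of $A$ by Theorem 2.1. □

*Remark.* The example of nonconvergence in [5, §3.2.3] involves an exact breakdown. There $Av_1=Dv_1$, so the first correction $(3I-D)^{-1}(3I-A)v_1$ is the Ritz vector $v_1$ itself.

## 4. Example of nonconvergence with shorter cycles.

The next result shows that both conditions $s>\nu$ and $s>q-p$ of §2 are optimal, even for preconditioners whose condition number is arbitrarily close to one.

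**THEOREM 4.1.** *Let $\nu\ge1$, $0<\eta<1$, and $A=\mathrm{diag}(I_\nu,-I_{\nu+1})$. Consider the algorithm of §3.1 with $l=1$, $s=\nu$, and restarts from a single vector. There are a starting vector and symmetric preconditioners, constant within each run, such that*

- *no run breaks down;*
- *each $G_k$ has $\nu$ eigenvalues in $[1-\eta,1+\eta]$, and its other $\nu$ eigenvalues in $[-1-\eta,-1+\eta]$;*
- *$0\le\mu_1\le\frac12$, so that $\mu_1$ is not an eigenvalue of $A$ and $q-p=\nu$.*

*Proof.* Let $x$ be a unit vector with $\theta=x^tAx\in[0,\frac12)$. We construct a run issued from $\mathrm{Span}(x)$ whose progress is arbitrarily small.

Choose orthonormal bases $e_0^+,\dots,e_{\nu-1}^+$ and $e_0^-,\dots,e_\nu^-$ of the eigenspaces for $1$ and $-1$ such that $x=\cos\phi\,e_0^++\sin\phi\,e_0^-$ with $0<\phi<\pi/2$. Then $\theta=\cos2\phi$. Put $y_\nu=e_\nu^-$ and
$$y_j=\cos\phi\,e_j^++\sin\phi\,e_j^-,\qquad f_j=-\sin\phi\,e_j^++\cos\phi\,e_j^-,\qquad 0\le j<\nu .$$
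These vectors form an orthonormal basis, with $y_0=x$ and $(\theta I-A)y_j=\sin2\phi\,f_j$ for $j<\nu$. Define
$$C_*=xx^t+\sum_{j<\nu}\left(y_{j+1}f_j^t+f_jy_{j+1}^t\right).$$
The compression of $C_*$ to $\{x\}^\perp$ has the eigenvalues $1$ and $-1$, each $\nu$ times, and
$$C_*(\theta I-A)y_j=\sin2\phi\;y_{j+1},\qquad 0\le j<\nu. \tag{14}$$
On $\mathcal E_j=\mathrm{Span}(y_0,\dots,y_j)$, $j\le\nu$, the Rayleigh matrix is diagonal and the largest Ritz value is $\theta$.

For $m\le\nu$, consider the run of length $m$ issued from $\mathrm{Span}(x)$ with a constant symmetric preconditioner $C$. We extend the notation $\theta_j,x_j,r_j$ to $j=m$. Call $C$ *$m$-regular* if $r_j^tCr_j\ne0$ for all $j<m$. In that case $Cr_j\notin\mathcal Z_j$, so the run does not break down. Moreover $r_j$ is not orthogonal to $\mathcal Z_{j+1}$, so $\theta_{j+1}>\theta_j$. Consequently the $x_j$ are determined up to sign, and $\mathcal Z_j=\mathrm{Span}(x_0,\dots,x_j)$ has dimension $j+1$ for $j\le m$.

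*Step 1. If $m$-regular matrices tend to $C_*$, then $\mathcal Z_j\to\mathcal E_j$ and $\theta_j\to\theta$ for $j\le m$.* This is clear for $j=0$. Assume it for some $j<m$. Then $y_j$ is a limit of vectors $x(a)$ formed from $x_0,\dots,x_j$. We apply Lemma 2.2 to the first $j+1$ steps, with $\varepsilon=0$ and $\Delta=\theta_j-\theta\to0$. By (14), the vectors $w(a)\in\mathcal Z_{j+1}$ tend to $\sin2\phi\;y_{j+1}$. Every accumulation point of the spaces $\mathcal Z_{j+1}$ therefore contains $\mathcal E_{j+1}$, and equals it since the dimensions agree. It follows that $\theta_{j+1}\to\theta$.

*Step 2. For every $m\le\nu$, $C_*$ is a limit of $m$-regular matrices.* This is clear for $m=0$. Let $m<\nu$, and let $C$ be $m$-regular and close to $C_*$. By Step 1, $0\le\theta_m<1$, so $r_m\neq0$.

For $h<j\le m$ we have $r_j^tCr_h=0$, because $Cr_h\in\mathcal Z_j$. If $r_m=\sum_{h<m}b_hr_h$, it would follow that $b_h\,r_h^tCr_h=0$ for every $h<m$, and hence that $r_m=0$. So there is a vector $y$ orthogonal to $r_0,\dots,r_{m-1}$ with $y^tr_m\ne0$. Replacing $C$ by $C+\tau yy^t$ leaves the first $m$ steps unchanged and adds $\tau(y^tr_m)^2$ to $r_m^tCr_m$. The new matrix is $(m+1)$-regular for all sufficiently small $\tau\ne0$.

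By these two steps, for every $\beta>0$ there is a $\nu$-regular $C$ such that $\|C-C_*\|\le\eta$ and $\theta<\theta_\nu<\theta+\beta$. The eigenvalues of its compression to $\{x\}^\perp$ lie within $\eta$ of those of the compression of $C_*$. We start from a vector with $\theta=0$ and use this construction with $\beta=2^{-g-1}$ in the $g$th cycle, $g\ge1$. All the Ritz values $\lambda_{k,1}$ then remain in $[0,\frac12)$. □

## 5. Conclusion.

Positive definiteness of the preconditioner is the case $\nu=0$ of a more general rule. Under the invertibility, slow variation, and no-breakdown conditions of Theorem 2.1, each negative or unbounded eigenvalue of the preconditioner costs one more step per cycle, and this count cannot be reduced in general. The argument exploits differences between nearly parallel corrections, so its counterpart in finite precision needs a separate analysis. The simultaneous expansion by several indefinite corrections is also left open.
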